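# Large Data Limit and Exact Learning Curve of the Hard Margin Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard margin support vector machine is studied in fixed dimension $d\ge3$, for noiseless labels that change across a smooth interface with no gap between the classes. The kernel is fixed and has a cusp of order $\xi\in(0,2)$, as the Laplace kernel does with $\xi=1$. A scaling argument of Paccolat, Spigler and Wyart predicts a test error of order $n^{-\beta}$, where $\beta=(d-1+\xi)/(3d-3+\xi)$. We identify the large data limit of the classifier itself, and from it the exact asymptotics of the error. Divided by $n^\beta$, the classifier converges to the unique minimizer of a convex functional: the squared kernel norm plus a surface energy that penalizes small slopes on the interface. Multiplied by $n^\beta$, the test error converges in $L^1$ to a surface integral of the inverse slope. The limit involves two universal constants, both defined by a Poisson obstacle problem. In the plane, the formula for $\beta$ is shown to fail for $\xi<1$.

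## 1. Introduction

### 1.1. Context

We consider binary classification from $n$ independent points $x_i\in\mathbb R^d$, whose labels $y_i\in\{\pm1\}$ record on which side of a smooth hypersurface $\Gamma$ they fall. The data density is positive on $\Gamma$. The hard margin support vector machine (SVM) returns the function $f_n$ of least kernel norm with $y_if_n(x_i)\ge1$ for all $i$. We ask how $f_n$ and its test error behave as $n\to\infty$, with the dimension and the kernel fixed.

No continuous function separates the two populations with a positive margin. The norm of $f_n$ therefore diverges, and the obvious population version of the problem has no solution. Learning theory mostly avoids this situation by tuning a regularization parameter or a bandwidth [2, 15], or by assuming a smooth conditional probability [10]. Exact formulas for the error of maximum margin classifiers are available when the dimension grows with $n$ [6, 11].

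For fixed dimension, Paccolat, Spigler and Wyart [13] argued that the support vectors fill a band of width $\Delta$ around $\Gamma$, with spacing $r$, where

$$\Delta=n^{-\beta},\qquad r=n^{-2/(3d-3+\xi)},\qquad \beta=\frac{d-1+\xi}{3d-3+\xi}. \tag{1.1}$$

They concluded that the error is of order $\Delta$. The argument is heuristic and supported by simulation. For comparison they derive the exponent $1/4$, for a related estimator, from Rademacher bounds. Their prediction underlies the comparison of lazy training with feature learning in [12]. It leaves open whether the rescaled classifier and error converge, and what the limits are.

Our approach is variational, and borrows several devices. That many small obstacles can add a term to a limiting energy is known from homogenization [3, 4], as is the use of subadditivity to define effective constants [5]. Enforcing pointwise labels by inserting spikes into a recovery sequence is a technique of Slepčev and Thorpe [14] and, for fractional Sobolev energies, of Dunlop, Slepčev, Stuart and Thorpe [8]. We also use the adaptive subdivision of Birman and Solomyak [1].

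### 1.2. Our Contribution

We derive the continuum problem that the hard margin SVM solves. Among functions $u$ with the sign of the labels, it is to minimize

$$\|u\|^2+\kappa\int_\Gamma\Big(\frac{\rho}{\partial_\nu u}\Big)^{1+\xi/(d-1)},$$

where $\rho$ is the data density and $\partial_\nu u$ is the normal slope. Our results are as follows.

- We introduce a Poisson obstacle problem which describes the SVM at the scales (1.1). It defines constants $\kappa$ and $\theta$ that depend only on $d$ and $\xi$. See Proposition 3.1.
- We prove that $n^{-\beta}f_n$ converges uniformly to the minimizer $u_*$ of the continuum problem, and we find the asymptotics of the norm of $f_n$. See Theorem 4.1.
- We prove that the test error is asymptotic to $\theta n^{-\beta}\int_\Gamma\rho/\partial_\nu u_*$, in mean and in probability. See Theorem 4.3.
- We show that the restriction $d\ge3$ cannot be dropped. See Proposition 4.5.

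### 1.3. Paper Structure

Section 2 contains the assumptions and the quadratic forms. Section 3 defines the SVM and the obstacle problem. The limit theorems are stated in section 4, and section 5 lists open questions. The proofs are collected in the Appendix, section 6.

## 2. Setting and Quadratic Forms

### 2.1. Data

**Assumptions 1 (on the data).** The interface $\Gamma$ is the $C^\infty$ boundary of a bounded open subset of $\mathbb R^d$. The $x_i$ are i.i.d. from a measure $\mu$ with compact support $\mathcal X$ and bounded density $\rho$. The density is continuous and positive in a neighborhood of $\Gamma$.

Let $t(x)$ be the signed distance to $\Gamma$ and $\nu=\nabla t$ the unit normal. Put $y(x)=\operatorname{sgn}t(x)$, $t_i=t(x_i)$ and $y_i=y(x_i)$. Unless stated otherwise, $d\ge3$. For $\xi\in(0,2)$ we write

$$m=d-1,\qquad s=\frac{d+\xi}2,\qquad q=1+\frac\xi m .$$

The scales (1.1) satisfy

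$$n\Delta r^m=1,\qquad \Delta^2=r^{m+\xi}. \tag{2.1}$$

Since $d\ge3$, we have $\xi<m$, $s>3/2$ and $\Delta/r\to0$.

### 2.2. Quadratic Form

**Assumptions 2 (on the kernel).** The kernel is $K(x-x')$, with $K$ even, and:

- **(K1)** $\hat K$ is continuous and positive, and $|\omega|^{2s}\hat K(\omega)\to c_K\in(0,\infty)$ as $|\omega|\to\infty$.
- **(K2)** $K$ is smooth off the origin, and $|D^jK(x)|\le C_j|x|^{\xi-j}$ for $j\ge1$ and $0<|x|\le1$.

Examples are the Laplace kernel and the Matérn kernels of smoothness $\xi/2$, with any bandwidth. By (K1) and dominated convergence, $(K(0)-K(x))/|x|^\xi$ has a positive limit at $0$. Multiplying $K$ by a constant does not change the SVM, so we normalize:

$$K(x)=K(0)-|x|^\xi+o(|x|^\xi). \tag{2.2}$$

Then $c_K$ depends only on $d$ and $\xi$. The reproducing kernel Hilbert space is $H^s(\mathbb R^d)$, with norm $\|u\|^2=(2\pi)^{-d}\int|\hat u|^2/\hat K$.

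We treat the SVM with and without offset together. Thus $\mathcal H$ denotes either $H^s\oplus\mathbb R$ or $H^s$. In the first case $\|\cdot\|$ ignores the additive constant.

### 2.3. Limiting Quadratic Form

At small scales the kernel norm becomes

$$[\psi]^2=(2\pi)^{-d}c_K^{-1}\int|\omega|^{2s}|\hat\psi|^2 .$$

Indeed (K1) gives, uniformly on bounded subsets of $H^s$,

$$\ell^\xi\|\psi(\cdot/\ell)\|^2\to[\psi]^2\qquad\text{as }\ell\to0. \tag{2.3}$$

The form $[\cdot]$ is a multiple of the Sobolev–Slobodeckij seminorm of order $s$. Let $\dot H$ be the completion of $C_c^\infty$ under $[\cdot]$, with the constants adjoined. It consists of $\xi/2$-Hölder functions and is the spline space of the kernel $-|x|^\xi$ [7]. Explicitly, if $\sigma$ is a finitely supported signed measure of total mass zero, the functional $v\mapsto\int v\,d\sigma$ is represented by $-\int|\cdot-x|^\xi d\sigma(x)$ and has squared norm

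$$I(\sigma)=-\iint|x-x'|^\xi\,d\sigma(x)\,d\sigma(x').$$

## 3. Discrete Formulations

### 3.1. Hard Margin Classifier

Let $f_n$ minimize $\|f\|$ over $f\in\mathcal H$ subject to $y_if(x_i)\ge1$ for $i\le n$. If there is an offset and only one label occurs, let $f_n$ be that label. The optimality conditions give

$$f_n=\text{offset}+\sum_i\hat\alpha_iy_iK(\cdot-x_i),\qquad\hat\alpha_i\ge0,\qquad\sum_i\hat\alpha_i=\|f_n\|^2. \tag{3.1}$$

The error set is $\mathcal E_n=\{x:y(x)f_n(x)\le0\}$, and the test error is $\mu(\mathcal E_n)$.

### 3.2. Cell Problem

Suppose that near a point of $\Gamma$ the classifier is a ramp $\tau=bt/\Delta$ plus an oscillation $v$ of wavelength about $r$. Since $\Delta\ll r$, the oscillation is almost constant across the band where the constraints matter. This suggests the following problem.

Identify $Q_R=[0,R]^m$ with $Q_R\times\{0\}\subset\mathbb R^d$. Let $(\zeta_i,\tau_i)$ be a Poisson process of unit intensity on $Q_R\times\mathbb R$, with labels $y_i=\operatorname{sgn}\tau_i$. Define

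$$M_R=\min\big\{[v]^2:\ v\in\dot H,\ \ y_i\big(v(\zeta_i)+\tau_i\big)\ge1\text{ for all }i\big\}. \tag{3.2}$$

The minimizer $v_R$ is unique if $M_R>0$. Otherwise we take the feasible constant of least modulus. Put $\theta_R=R^{-m}\,\mathbb E\int_{Q_R}|v_R|$.

**Proposition 3.1.** *As $R\to\infty$ through the integers, the limits*

$$\kappa=\lim R^{-m}\,\mathbb EM_R,\qquad\theta=\lim\theta_R$$

*exist and lie in $(0,\infty)$. They depend only on $d$ and $\xi$.*

## 4. Function Space Limits

### 4.1. The Classifier

Let $\mathcal C=\{u\in\mathcal H:yu\ge0\text{ on }\mathcal X\}$. Each $u\in\mathcal C$ vanishes on $\Gamma$. Since $s>3/2$, it has a normal derivative $\partial_\nu u\in L^2(\Gamma)$, which is nonnegative. Define

$$J(u)=\|u\|^2+\kappa\int_\Gamma\Big(\frac{\rho}{\partial_\nu u}\Big)^q\in(0,\infty],\qquad u\in\mathcal C.$$

**Theorem 4.1.** *Let Assumptions 1–2 hold with $d\ge3$. Then $J$ has a unique minimizer $u_*$ in $\mathcal C$, and:*

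1. *$n^{-\beta}f_n\to u_*$ uniformly on $\mathbb R^d$, in probability;*
2. *$n^{-2\beta}\,\mathbb E\|f_n\|^2\to J(u_*)=\beta^{-1}\|u_*\|^2$.*

**Remark 4.2.** The limit function accounts for exactly the fraction $\beta$ of the expected squared norm. The rest is spent on oscillations along $\Gamma$, which vanish in the uniform limit. These oscillations cause the test error.

### 4.2. The Test Error

**Theorem 4.3.** *Under the same assumptions,*

$$n^{\beta}\mu(\mathcal E_n)\longrightarrow\theta\int_\Gamma\frac{\rho}{\partial_\nu u_*}\in(0,\infty)\qquad\text{in }L^1(\mathbb P).$$

**Remark 4.4.** The limits depend on $\rho$ only through its support and its values on $\Gamma$.

In the spherical model of [13], take $K$ and $\rho$ radial and $\Gamma$ a centered sphere, on which $\rho=\rho_0$. By uniqueness $u_*$ is radial, so its slope is a constant $a$. This constant minimizes $\Lambda a^2+\kappa|\Gamma|(\rho_0/a)^q$, where $\Lambda=\min\{\|u\|^2:u\in\mathcal C,\ \partial_\nu u=1\}$. Hence

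$$\mathbb E\mu(\mathcal E_n)\sim\theta\,|\Gamma|\Big(\frac{2\Lambda\rho_0^2}{q\kappa|\Gamma|}\Big)^{(1-\beta)/2}n^{-\beta}.$$

Among kernels with a given $\xi$, normalized by (2.2), a smaller $\Lambda$ thus means a smaller asymptotic error.

### 4.3. The Plane

**Proposition 4.5.** *Let Assumptions 1–2 hold with $d=2$. For every $\varepsilon>0$, $\mathbb E\mu(\mathcal E_n)\le C_\varepsilon n^{-1/2+\varepsilon}$.*

For $d=2$ and $\xi<1$, formula (1.1) gives $\beta=(1+\xi)/(3+\xi)<1/2$. The error is then polynomially smaller than $n^{-\beta}$.

## 5. Conclusions

With no gap between the classes, the hard margin SVM diverges. After rescaling it solves a convex continuum problem, whose solution determines the learning curve to leading order.

Several questions remain:

- (i) evaluating $\kappa$ and $\theta$, for which we have no closed form;
- (ii) obtaining rates in Theorems 4.1 and 4.3;
- (iii) allowing the interface to meet the boundary of the support, as in the stripe model of [13];
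- (iv) finding the limits for $d=2$ and for smoother kernels.

## 6. Appendix

We tile $\Gamma$ with microscopic copies of the cell problem. Their multipliers give a lower bound on the norm, and their minimizers give an upper bound. The norm is nonlocal, but different cells are orthogonal in expectation, because the labels in any one cell can be flipped without changing the law. We then show that the SVM is close to the tiled function at the scale of the margin, and that errors far from $\Gamma$ are negligible.

### 6.1. Function Spaces

Constants $c,C>0$ never depend on $n$. Fix $t_0>0$ such that on $\{|t|\le2t_0\}$ the function $t$ is smooth and $\rho$ is continuous and positive. There we write $x=(z,t)$, where $z=\pi(x)$ is the nearest point of $\Gamma$.

A *chart* parametrizes a piece of $\Gamma$ by a neighborhood of $[0,1]^m$ and uses $t$ as the last coordinate. We fix finitely many charts whose unit cubes cover $\Gamma$. For a cube $D\subset\mathbb R^m$ of side $\ell$, put $\hat D=D\times[-\ell/2,\ell/2]$.

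Fix an integer $k>2s$. Let $e(u,Q)$ be the distance in $L^\infty(Q)$ from $u$ to the polynomials of degree at most $k$. We use five standard facts.

**(F1)** $|u(x)-u(x')|\le C\min(1,|x-x'|^{\xi/2})\|u\|$.

**(F2)** For $d\ge3$, the map $t\mapsto\partial_tu(\cdot,t)\in L^2(\Gamma)$ is bounded and Hölder continuous on $[-t_0,t_0]$, with constants $C\|u\|$. The operator $u\mapsto\partial_\nu u\in L^2(\Gamma)$ is compact. These are consequences of the trace theorem.

**(F3)** For non-overlapping $d$-dimensional cubes of side $\ell\le1$,
$$\sum_Qe(u,3Q)^2\le C\ell^\xi[u]^2\le C\ell^\xi\|u\|^2 .$$
The bound by $\|u\|^2$ also holds in charts. This follows by summing $e(u,Q)\le C\ell^{s-d/2}|u|_{H^s(Q)}$, which is the Bramble–Hilbert lemma [9] combined with Sobolev embedding.

**(F4)** Fix a smooth $\varphi$ supported in the open unit ball, with $0\le\varphi\le1=\varphi(0)$. If the balls $B(p_i,\varrho_i)$ are disjoint and $\varrho_i\le1$, then
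$$\Big\|\sum_ic_i\,\varphi\big((\cdot-p_i)/\varrho_i\big)\Big\|^2\le C\sum_ic_i^2\varrho_i^{-\xi}.$$
Indeed, for integer $j$ the squared $H^j$ norm is at most $C\sum c_i^2\varrho_i^{d-2j}$, and one interpolates. We call the summands *spikes*.

**(F5)** There is $N_0$ with the following property. Divide a cube $D\subset\mathbb R^m$ into $N_0^m$ congruent *blocks*. For any polynomial $P$ of degree at most $k$, there is a block on which $P$ has constant sign and $|P|\ge\frac12\sup_D|P|$. This follows from Markov's inequality for $\nabla P$.

Let $\Theta$ be smooth, odd and nondecreasing, with $\Theta'(0)>0$ and $\Theta=1$ on $[\frac12,\infty)$. For $T\le t_0$, let $\phi_T$ be $\Theta(t/T)$ times a fixed cutoff equal to one on $\mathcal X$. Interpolation between integer orders gives

$$\|\phi_T\|^2\le CT^{-m-\xi}. \tag{6.1}$$

The function $\phi=\phi_{t_0}$ satisfies $y\phi\ge c|t|$ on $\mathcal X$. Call $u\in\mathcal C$ *regular* if it is smooth near $\Gamma$ and $yu\ge c_u|t|$ on $\mathcal X$ for some $c_u>0$.

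**Lemma 6.1.** *$J$ has a unique minimizer $u_*$, and $\|u_*\|^2=\beta J(u_*)$. There are regular functions converging to $u_*$ in $\mathcal H$ along which $J$ tends to $J(u_*)$.*

*Proof.* Functions in $\mathcal C$ vanish on $\Gamma$, so $\|\cdot\|$ controls their offset. Thus $J$ is strictly convex and coercive. It is lower semicontinuous by (F2) and Fatou's lemma, and it is finite at $\phi$. This gives existence and uniqueness. Differentiating $J(hu_*)$ at $h=1$ gives $\|u_*\|^2=\frac q{q+2}J(u_*)=\beta J(u_*)$.

By a partition of unity, write $u_*$ as a function vanishing near $\Gamma$ plus finitely many functions $w$ compactly supported in charts, all in $\mathcal C$. In its chart, $w=tg$, where
$$g=\int_0^1(\partial_tw)(z,ht)\,dh\ge0 .$$
The integrand has $H^{s-1}$ norm at most $Ch^{-1/2}$, so $g\in H^{s-1}$. For a nonnegative mollifier $\vartheta_\delta$,
$$t\,(g*\vartheta_\delta)=w*\vartheta_\delta+g*(t\vartheta_\delta).$$
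The Fourier transform of $t\vartheta_\delta$ is at most $C\min(\delta,|\omega|^{-1})$. By dominated convergence, the right side tends to $w$ in $H^s$.

Replace each $w$ by $t(g*\vartheta_\delta)$ and add $\delta'\phi$. The result is regular and has slope at least $c\delta'$. Its energy tends to $J(u_*+\delta'\phi)$ as $\delta\to0$. This in turn tends to $J(u_*)$ as $\delta'\to0$. ∎

### 6.2. The Cell Problem

We prove Proposition 3.1 here, except for the convergence of $\theta_R$, which is obtained in section 6.8.

**Existence.** At each $\zeta_i$ with $|\tau_i|\le1$, place a spike of height $y_i$. Let its radius $\varrho_i$ be half the distance to the nearest other $\zeta_j$ with $|\tau_j|\le2$, capped at $1$. The sum is bounded by one and is feasible for (3.2). The expected number of radii below $x<1$ is at most $CR^mx^m$. Since $\xi<m$, (F4) gives $\mathbb EM_R\le CR^m$.

Both labels occur almost surely, which bounds the additive constant along a minimizing sequence. Hence a minimizer $v_R$ exists.

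If $A\ge2+\sup_{Q_R}|v_R|$, the constraints with $|\tau_i|>A$ have slack at least one. By convexity, $v_R$ then also solves the *truncated problem*, which keeps only the finitely many points in
$$\mathbb B=Q_R\times[-A,A].$$
So there are unique multipliers $\alpha_i\ge0$ such that $\sigma=\sum\alpha_iy_i\delta_{\zeta_i}$ has mass zero, represents $v_R$ up to a constant, and satisfies

$$M_R=I(\sigma)=\sum_i\alpha_i(1-|\tau_i|). \tag{6.2}$$

If $M_R>0$, complementary slackness fixes the constant, so the minimizer is unique. The *reflection* $\tau\mapsto-\tau$ preserves the law of the process and the multipliers. It reverses the signs of $\sigma$ and $v_R$.

**The constant $\kappa$.** Pack $N=\lfloor R'/R\rfloor^m$ translates of $Q_R$ into $Q_{R'}$, and let $\sigma_j$ be their measures. Feasibility of $v_{R'}$ and (6.2) give $\int v_{R'}d\sigma_j\ge I(\sigma_j)$. Therefore
$$M_{R'}\ge2\sum_j\int v_{R'}\,d\sigma_j-I\Big(\sum_j\sigma_j\Big)\ge2\sum_jI(\sigma_j)-I\Big(\sum_j\sigma_j\Big).$$
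The $\sigma_j$ are independent and symmetric, so the cross terms have mean zero. Hence $\mathbb EM_{R'}\ge N\,\mathbb EM_R$, and
$$R^{-m}\mathbb EM_R\to\kappa:=\sup_RR^{-m}\mathbb EM_R<\infty .$$
With positive probability $Q_1$ carries points of both labels with $|\tau_i|<1$, and then no constant is feasible. So $\kappa>0$. The same observation gives $\mathbb P(M_R>0)\to1$.

**Bounds on $v_R$.** For a unit grid cube $D\subset Q_R$, let $T_D$ be the least $T$ such that every block carries points of both labels with $|\tau_i|\le T$. It has exponential tails. Let $P$ attain $e_D=e(v_R,\hat D)$. In the block given by (F5), take such a point with label opposite to the sign of $P$. Its constraint gives
$$1\le-\tfrac12\sup_D|P|+e_D+T_D .$$
Hence $\sup_D|v_R|\le2T_D+3e_D$, and (F3) yields

$$\mathbb E\int_{Q_R}v_R^2\le CR^m. \tag{6.3}$$

Next use a grid of small side $\ell$. On average at least $R^m/2$ of its cubes carry a point with $|\tau_i|\le\frac12$, where $|v_R|\ge\frac12$. On average at most $C\ell^\xi R^m$ cubes have $e(v_R,\hat D)>\frac18$. A cube with the first property and not the second has a block on which $|v_R|\ge\frac1{16}$, by (F5). Fixing $\ell$ small, we conclude that $c\le\theta_R\le C$.

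We need bounded versions of the multipliers and of the minimizer. A *rule* is a measurable function of the finite configuration in $\mathbb B$. Expectations in the next lemma are under the Poisson law.

**Lemma 6.2.** *Let $\eta>0$. For every sufficiently large integer $R$, there are $A$ and two rules as follows.*

*(a) A dual rule, invariant under reflection, gives numbers $\alpha_i\ge0$ with $\sum\alpha_i\le A$ and $\sum\alpha_iy_i=0$. The measure $\sigma=\sum\alpha_iy_i\delta_{\zeta_i}$ satisfies $I(\sigma)=\sum\alpha_i(1-|\tau_i|)$, and $\kappa':=R^{-m}\mathbb EI(\sigma)\ge\kappa-\eta$.*

*(b) A primal rule, odd under reflection, gives a function $\psi$ supported in a fixed compact subset of $(0,R)^m\times\mathbb R$, with $\|\psi\|_{H^s}\le A$ and $|\psi|\le A-1$ on $Q_R$. The numbers $y_i(\psi(\zeta_i)+\tau_i)$ are nonnegative. They are at least one apart from exceptional points, which have $|\tau_i|<1$ and expected number at most $\eta R^m$. Moreover, with $C$ independent of $\eta$ and $R$,*
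$$\mathbb E[\psi]^2\le(\kappa+\eta)R^m,\qquad\mathbb E\int_{Q_R}\psi^2\le CR^m,\qquad\Big|R^{-m}\,\mathbb E\int_{Q_R}|\psi|-\theta_R\Big|\le\eta .$$

*Proof.* (a) Use the multipliers of the truncated problem if their sum is at most $A$, and zero otherwise. Almost surely they agree with those in (6.2) for all large $A$. Apply Fatou's lemma.

(b) Take $\chi\in C_c^\infty((0,1)^m\times\mathbb R)$ with $0\le\chi\le1$, equal to one on all but a small part of $Q_1$. Put $\chi_R=\chi(\cdot/R)$. We claim that

$$\mathbb P\big([\chi_Rv_R]^2\le M_R+\eta R^m\big)\to1\qquad\text{as }R\to\infty. \tag{6.4}$$

Let $\mathcal N$ be the closed span of the constants and the representers of mass-zero measures on $Q_1$. The function $R^{-(m+\xi)/2}v_R(R\,\cdot)$ lies in $\mathcal N$. Its squared seminorm is $R^{-m}M_R$, and by (6.3) its $L^2(Q_1)$ norm tends to zero in probability. So it suffices to prove a deterministic statement: if $V_l\in\mathcal N$, $[V_l]\le C$ and $V_l\to0$ in $L^2(Q_1)$, then $\limsup([\chi V_l]-[V_l])\le0$.

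The $V_l$ are equicontinuous. Any weak limit point lies in $\mathcal N$ and vanishes on $Q_1$. It is therefore orthogonal to $\mathcal N$, and so is zero. By Rellich's theorem, $V_l\to0$ in $H^{s'}_{\rm loc}$ for every $s'<s$.

If $s$ is an integer, the statement now follows from the Leibniz rule. Otherwise put $j=\lfloor s\rfloor$ and $W=D^jV_l$. Then $D^j(\chi V_l)-\chi W\to0$ in $H^1$. With $W_0=W\mathbf 1_{\operatorname{supp}\chi}$,
$$|(\chi W)(x)-(\chi W)(x')|\le|W(x)-W(x')|+|\chi(x)-\chi(x')|\big(|W_0(x)|+|W_0(x')|\big).$$
The last term contributes at most $C\|W_0\|_{L^2}\to0$ to the Slobodeckij seminorm. This proves (6.4).

Let $G$ be the event that the truncated problem has a positive minimum and that its minimizer $v$ satisfies
$$\sup_{Q_R}|v|\le A-1,\qquad\|\chi_Rv\|_{H^s}\le A,\qquad[\chi_Rv]^2\le[v]^2+\eta R^m .$$
On $G$ we have $v=v_R$. Taking $R$ and then $A$ large makes $\mathbb P(G)$ as close to one as we wish. Set $\psi=\mathbf 1_G\chi_Rv$. With $h_i=\mathbf 1_G\chi_R(\zeta_i)$,
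$$y_i(\psi(\zeta_i)+\tau_i)\ge h_i+(1-h_i)|\tau_i| .$$
The assertions follow from this inequality, $\mathbb EM_R\le\kappa R^m$, (6.3) and Cauchy–Schwarz. ∎

### 6.3. Passage from Cells to the Interface

Fix $R$, $A$ and a positive continuous function $b$ on $\Gamma$.

By Vitali's covering theorem, all but an arbitrarily small part of $\Gamma$ is covered by finitely many disjoint sets, each the projection under $\pi$ of a small cube in a tangent plane. Divide each such cube into a grid of side $R\,r(b/\rho)^{1/m}$, with $b/\rho$ evaluated at the point of tangency. Discard incomplete grid cubes and project the others. Let the covering become finer sufficiently slowly as $n\to\infty$.

This gives $O(r^{-m})$ non-overlapping *patches* $\Gamma_j=F_j(Q_R)$, which cover $\Gamma$ up to area $o(1)$. With $o_j=F_j(0)$, there are orthogonal matrices $O_j$ and scales $\ell_j=(1+o(1))\,r\,(b/\rho)(o_j)^{1/m}$ such that
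$$\ell_j^{-1}O_j^{\mathsf T}(F_j-o_j)\to\text{identity}\qquad\text{in }C^1(Q_R).$$
All such errors are uniform in $j$.

Above $\Gamma_j$, let $p_j(\zeta,t)$ be the density of $n\mu$ in the coordinates $(\zeta,t)$, and define $\tau=\int_0^tp_j(\zeta,t')\,dt'$. In the coordinates $(\zeta,\tau)$, the measure $n\mu$ is exactly Lebesgue measure. By (2.1), for $t=O(\Delta)$,

$$\tau=(1+o(1))\frac{b(z)\,t}{\Delta},\qquad\Delta^2\ell_j^{-\xi}R^m=(1+o(1))\int_{\Gamma_j}(\rho/b)^q. \tag{6.5}$$

The $j$-th *cell* is the set $\{(\zeta,\tau)\in\mathbb B\}$ above $\Gamma_j$. Let $\Pi_j$ be the configuration of sample points in it. These configurations have three properties.

**(C1)** Each $\Pi_j$ consists of a $\mathrm{Binomial}(n,|\mathbb B|/n)$ number of independent uniform points. Its law converges in total variation to the Poisson law.

**(C2)** Reflecting one $\Pi_j$ preserves the joint law. Hence bounded Hilbert space valued odd functions of different $\Pi_j$ have mean zero and are orthogonal in expectation.

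**(C3)** Let $X$ be a sum of Hilbert space valued functions of $N$ different configurations, each bounded in norm by $x$. Then $\mathbb E\|X-\mathbb EX\|^2\le CNx^2$. This follows from the Efron–Stein inequality: resampling one point changes $X$ by at most $4x$, and does so with probability at most $2N|\mathbb B|/n$.

### 6.4. The Liminf Inequality

Call a sequence of random functions $\hat u_n\in\mathcal H$ *admissible* if, for large $n$, $y_i\hat u_n(x_i)\ge\Delta$ for all $i\le n$ and $\mathbb E(\|\hat u_n\|^2+\|\hat u_n\|_\infty^2)\le C$.

Fix $b$ and a dual rule, and put $\kappa''=R^{-m}\mathbb E\sum\alpha_i|\tau_i|$. For $x_i$ in the $j$-th cell, let $\lambda_i=\Delta\ell_j^{-\xi}\alpha_i(\Pi_j)$. For all other points let $\lambda_i=0$. Define
$$J_{b,\alpha}(u)=\|u\|^2+\int_\Gamma\Big(\frac\rho b\Big)^q\Big(\kappa'+2\kappa''\Big(1-\frac{\partial_\nu u}b\Big)\Big).$$

**Proposition 6.3.** *Let $\hat u_n$ be admissible, and suppose that $\mathbb E\hat u_n\rightharpoonup u$ in $\mathcal H$ along a subsequence. Then $u\in\mathcal C$, and along that subsequence*

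$$\liminf\Big(\mathbb E\|\hat u_n\|^2-2\,\mathbb E\sum_i\lambda_i\big(y_i\hat u_n(x_i)-\Delta\big)\Big)\ge J_{b,\alpha}(u). \tag{6.6}$$

*The supremum of $J_{b,\alpha}(u)$, over choices with $\kappa'\ge\kappa/2$ and $\|b\|_{L^2}\le\|\partial_\nu u\|_{L^2}+1$, is at least $J(u)$. In particular $\liminf\mathbb E\|\hat u_n\|^2\ge J(u)$.*

*Proof.* Let $x\in\mathcal X\setminus\Gamma$. With probability tending to one, a small ball $B(x,\delta)$ contains a sample point. By (F1), $y(x)u(x)\ge-C\delta^{\xi/2}$. Thus $u\in\mathcal C$.

Put $z_i=\pi(x_i)$, and define two functionals, both vanishing on constants:
$$\Phi_n(w)=\sum_i\lambda_iy_i\,w(z_i),\qquad\Psi_n(w)=\sum_i\lambda_iy_i\big(w(x_i)-w(z_i)\big).$$
Write $\|\cdot\|_*$ for the dual norm. By (2.2), the contribution of cell $j$ to $\Phi_n$ has squared norm $\Delta^2\ell_j^{-\xi}(I(\sigma_j)+o(1))$. Then (C1), (C2) and (6.5) give

$$\mathbb E\Phi_n=0,\qquad\mathbb E\|\Phi_n\|_*^2\to\kappa'\!\int_\Gamma(\rho/b)^q,\qquad\mathbb E\,\Delta\sum_i\lambda_i\to(\kappa'+\kappa'')\!\int_\Gamma(\rho/b)^q. \tag{6.7}$$

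We next show that

$$\mathbb E\|\Psi_n-\Psi\|_*^2\to0,\qquad\text{where }\Psi(w)=\kappa''\int_\Gamma(\rho/b)^q\,\frac{\partial_\nu w}b. \tag{6.8}$$

By (F1), each cell contributes to $\Psi_n$ a functional of norm at most $C\Delta^{1+\xi/2}r^{-\xi}$. By (C3), the variance is at most
$$Cr^{-m}\Delta^{2+\xi}r^{-2\xi}=C(\Delta/r)^\xi\to0 .$$

For the mean, note that $\mathbb E\sum\lambda_i\delta_{x_i}$ is supported in $\{|t|\le C\Delta\}$ and has density at most $Cn\Delta r^{-\xi}=C\Delta^{-2}$. By (F2), replacing $y(w(z,t)-w(z,0))$ by $|t|\partial_\nu w(z)$ therefore changes $\mathbb E\Psi_n(w)$ by $o(1)\|w\|$. What remains is $\int_\Gamma W_n\partial_\nu w$, with $W_n$ uniformly bounded. By (6.5), the average of $W_n$ over each patch is $\kappa''(\rho/b)^q/b+o(1)$. So $W_n$ converges weakly to this function in $L^2(\Gamma)$. Compactness of $w\mapsto\partial_\nu w$ gives (6.8).

Since $\mathbb E\Phi_n=0$,
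$$\mathbb E\|\hat u_n\|^2=\|\mathbb E\hat u_n\|^2+\mathbb E\|\hat u_n-\mathbb E\hat u_n\|^2\ge\|\mathbb E\hat u_n\|^2+2\,\mathbb E\Phi_n(\hat u_n)-\mathbb E\|\Phi_n\|_*^2 .$$
Also
$$\Phi_n(\hat u_n)=\Delta\sum_i\lambda_i+\sum_i\lambda_i\big(y_i\hat u_n(x_i)-\Delta\big)-\Psi_n(\hat u_n),$$
and $\mathbb E\Psi_n(\hat u_n)\to\Psi(u)$ by (6.8). Together with (6.7), this proves (6.6).

Finally, let continuous functions $b\ge\delta$ converge in $L^2(\Gamma)$ to $\partial_\nu u+\delta$. The limit of $J_{b,\alpha}(u)$ is at least
$$\|u\|^2+\kappa'\int_\Gamma\Big(\frac{\rho}{\partial_\nu u+\delta}\Big)^q .$$
Let $\delta\to0$ and $\kappa'\to\kappa$. ∎

### 6.5. The Limsup Inequality

**Proposition 6.4.** *Let $\theta$ be any limit point of $(\theta_R)$. There is an admissible sequence $\tilde u_n$, converging uniformly to $u_*$, with $\limsup\mathbb E\|\tilde u_n\|^2\le J(u_*)$. The functions $g_n=\tilde u_n/\Delta$ satisfy, for every $w\in L^2(\Gamma)$,*

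$$\mathbb E\int_\Gamma g_n^2\le C,\qquad\int_\Gamma w\,|g_n|\to\theta\int_\Gamma w\quad\text{in }L^1(\mathbb P). \tag{6.9}$$

*Proof.* Fix a regular $u$, small numbers $\varepsilon,\eta>0$, and a primal rule for $\eta$. Build the cells with $b=\partial_\nu u$, and let $\psi_j$ be the rule applied to $\Pi_j$. Set
$$G_n(x)=\Delta\sum_j\psi_j\big(\ell_j^{-1}O_j^{\mathsf T}(x-o_j)\big).$$
For large $n$, the support of the $j$-th term projects into the interior of $\Gamma_j$. So the supports are disjoint and $G_n=O(\Delta)$. By (C1), (C2), (2.3) and (6.5),

$$\limsup\mathbb E\|(1+\varepsilon)u+G_n\|^2\le(1+\varepsilon)^2\|u\|^2+(\kappa+\eta)\int_\Gamma(\rho/b)^q. \tag{6.10}$$

*The constraints.* If $|t_i|$ exceeds a large multiple of $\Delta$, regularity gives $y_i(u+G_n)(x_i)\ge\Delta$. For the other points above $\Gamma_j$,
$$(u+G_n)(x_i)=\Delta\big(\tau_i+\psi_j(\zeta_i)+o(1)\big).$$
Here we used (6.5), $\Delta/r\to0$ and the uniform Hölder continuity of the $\psi_j$. The $o(1)$ has a deterministic bound. Above the uncovered part of $\Gamma$ we have $G_n=0$.

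Therefore $y_i(u+G_n)(x_i)\ge-o(\Delta)$ for all $i$, and $y_i(u+G_n)(x_i)\ge(1-o(1))\Delta$ outside a set $Z$ of indices. The points indexed by $Z$ satisfy $|t_i|\le C_u\Delta$, and
$$r^m\,\mathbb E|Z|\le C_u\eta+o(1),$$
where $C_u$ does not depend on the rule.

*Repair by spikes.* Consider the band $\{|t|\le\Delta/(c_u\varepsilon)\}$, which contains the points indexed by $Z$ when $\varepsilon$ is small. For a sample point in the band, let $\varrho_i$ be half the distance to the nearest other sample point in the band, capped at $r$. Put
$$H_n=\Delta\sum_{i\in Z}y_i\,\varphi\big((\cdot-x_i)/\varrho_i\big),\qquad\tilde u_n=(1+\vareps\,)\big((1+\varepsilon)u+G_n+H_n\big),$$
where the outer factor is $1+\varepsilon$.

Inside the band, each spike repairs its own point and affects no other. Outside the band, $\varepsilon y_iu(x_i)\ge\Delta\ge|H_n(x_i)|$. The outer factor absorbs the $o(1)$ losses. So $\tilde u_n$ satisfies every constraint for large $n$.

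By (2.1), $\mathbb P(\varrho_i\le xr\mid x_i)\le C_{u,\varepsilon}x^m$ for $x<1$. Choose $1<p<m/\xi$. Then (F4) and Hölder's inequality give
$$\mathbb E\|H_n\|^2\le Cr^m\,\mathbb E\sum_{i\in Z}(r/\varrho_i)^\xi\le C\big(r^m\mathbb E|Z|\big)^{1-1/p}\Big(r^m\,\mathbb E\sum_{\text{band}}(r/\varrho_i)^{p\xi}\Big)^{1/p}.$$
The right side is at most $C_{u,\varepsilon}(\eta+o(1))^{1-1/p}$.

*Values on $\Gamma$.* On $\Gamma$ we have $u=0$ and $G_n(F_j(\zeta))/\Delta=\psi_j(\zeta)+o(1)$. Also $\mathbb E\int_\Gamma(H_n/\Delta)^2\le Cr^m\mathbb E|Z|$. For continuous $w$, (C1) and (C3) give
$$\int_\Gamma w\,\frac{|G_n|}\Delta\to\Big(R^{-m}\,\mathbb E\int_{Q_R}|\psi|\Big)\int_\Gamma w\qquad\text{in mean square}.$$
By Lemma 6.2(b), $\limsup\mathbb E\int_\Gamma(G_n/\Delta)^2$ is bounded independently of all the parameters.

Now choose $u$ close to $u_*$ by Lemma 6.1, then $\varepsilon$ small, then $\eta$ small, and then $R$ large with $\theta_R$ close to $\theta$. A diagonal argument gives all the claims, with (6.9) for a countable dense set of continuous $w$. The second moment bound extends it to all $w\in L^2(\Gamma)$. ∎

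### 6.6. Convergence of the Classifier

Put $u_n=\Delta f_n$ and $w_n=\tilde u_n-u_n$. We have $\|u_n\|\le\|\tilde u_n\|$ and $\|u_n\|_\infty\le\Delta+C\|u_n\|$, so $u_n$ is admissible. Propositions 6.3 and 6.4 give
$$\mathbb E\|u_n\|^2\to J(u_*).$$
Since $u_n$ minimizes $\|\cdot\|$ over a convex set containing $\tilde u_n$,

$$\mathbb E\|w_n\|^2\le\mathbb E\|\tilde u_n\|^2-\mathbb E\|u_n\|^2\to0. \tag{6.11}$$

This does not yet determine the test error. A shift of $u_n$ by $\Delta$ would be invisible in (6.11), but would change the error at leading order. The slack term in (6.6) excludes such shifts.

**Lemma 6.5.** $\mathbb E\int_\Gamma\min(1,|f_n-g_n|)\to0$.

*Proof.* The midpoint $\hat u_n=(u_n+\tilde u_n)/2$ is admissible, with $\limsup\mathbb E\|\hat u_n\|^2\le J(u_*)$. By Proposition 6.3 and uniqueness, $\mathbb E\hat u_n\rightharpoonup u_*$. Both endpoints satisfy the constraints, so
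$$y_i\hat u_n(x_i)-\Delta\ge\tfrac12|w_n(x_i)| .$$

Given $\delta>0$, choose $b$ and a dual rule with $J_{b,\alpha}(u_*)\ge J(u_*)-\delta$. We may require $\kappa'\ge\kappa/2$ and a bound on $\|b\|_{L^2}$ independent of $\delta$. Then (6.6) gives

$$\limsup\mathbb E\sum_i\lambda_i|w_n(x_i)|\le\delta. \tag{6.12}$$

All points with $\lambda_i>0$ have $|t_i|\le C'\Delta$, for some $C'$ depending on these choices.

*Polynomial approximation.* In a chart, take a grid of $m$-cubes $D$ of side $\ell\asymp Sr$, where $S$ is large and fixed. Let $P$ attain $e(w_n,\hat D)$. Norm equivalence, applied to the polynomial $P(z,t)-P(z,0)$, gives
$$|P(z,t)-P(z,0)|\le C\frac{|t|}\ell\,e(w_n,\hat D)+C|t|\Big(\ell^{-d}\int_{\hat D}|\partial_tw_n|^2\Big)^{1/2}.$$
Let $e_D'$ be the supremum of $|w_n(z,t)-P(z,0)|$ over $z\in D$ and $|t|\le C'\Delta$. By (F2), (F3), (2.1) and (6.11),

$$\mathbb E\sum_D\ell^m(e_D'/\Delta)^2\le C_{S,C'}\,\mathbb E\|w_n\|^2\to0. \tag{6.13}$$

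*The multipliers are spread out.* Fix $B>1$. Call $D$ *loaded* if every block $D'$ satisfies
$$\Delta\sum_{z_i\in D'}\lambda_i\ge c_0B^{-q}\ell^m,$$
where $c_0$ is small and independent of $\delta$, $B$ and $S$.

For large $S$, in all but a fraction $o(1)$ of the cubes, every block is at least half covered by patches that it contains. Suppose such a cube meets $\{b\le B\}$. By (6.5), the sum over those patches has mean at least $2c_0B^{-q}\ell^m$. By (C3), its variance is at most $C_\delta S^mr^{2m}$. By Chebyshev's inequality, the cube is loaded with probability at least $1-C_{\delta,B}S^{-m}$. The set $\{b>B\}$ has area at most $CB^{-2}$.

On a loaded cube, summing over the block given by (F5) yields
$$\ell^m\sup_D\frac{|w_n|}\Delta\le\frac{2B^q}{c_0}\sum_{z_i\in D}\lambda_i|w_n(x_i)|+3\ell^m\frac{e_D'}\Delta .$$
Sum over cubes and charts, use (6.12) and (6.13), and let $S\to\infty$. We obtain
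$$\limsup\mathbb E\int_\Gamma\min(1,|w_n|/\Delta)\le C(B^q\delta+B^{-2}).$$
Let $\delta\to0$ and then $B\to\infty$. ∎

*Proof of Theorem 4.1.* The second assertion follows from $\mathbb E\|u_n\|^2\to J(u_*)$ and Lemma 6.1. By (F1),
$$\|w_n\|_\infty\le C\|w_n\|+\inf_\Gamma|w_n| .$$
This tends to zero in probability by (6.11) and Lemma 6.5. Since $\tilde u_n\to u_*$ uniformly, the first assertion follows. ∎

### 6.7. Errors Away from the Interface

**Lemma 6.6.** *Let $d\ge2$ and $\varepsilon>0$, and suppose that $\mathbb E\|f_n\|^2\le Cn^2$. With probability at least $1-Cn^{-2}$, both of the following hold.*

*(a) For every union $V$ of $N$ dyadic cubes of side $\ell\le1$, Euclidean or in a chart,*
$$\mu(\mathcal E_n\cap V)\le C\,\frac{\log n}n\big(N+\ell^\xi\|f_n\|^2\big).$$

*(b) For every $T>0$, with $\hat\alpha(T)=\sum_{|t_i|\ge T/2}\hat\alpha_i$,*
$$\mu\big(\mathcal E_n\cap\{T\le|t|\le2T\}\big)\le C\,\frac{\log n}n\Big(n^\varepsilon T^{-m}+T^{\xi/(2s)}\,\hat\alpha(T)^{d/(2s)}\Big).$$

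*In addition, $\hat\alpha(T)\le C\|f_n\|\min\big(T^{-1},T^{-(m+\xi)/2}\big)$.*

*Proof.* In this section we enlarge $k$ so that $\varepsilon(k+1)/d>5$. We use the following result [16]: for a class of finite VC dimension, with probability at least $1-n^{-2}$, every member containing no sample point has measure at most $C\log n/n$.

Apply it to the sets $\{x\in Q:y(x)P(x)<\frac12\}$, where $Q$ is a cube and $P$ is a polynomial of degree at most $k$. Call $Q$ *resolved* if $e(f_n,Q)\le\frac14$. For a resolved cube and the best $P$, this set contains $\mathcal E_n\cap Q$ and no sample point. So each resolved cube carries error at most $C\log n/n$.

(a) Subdivide unresolved cubes until all are resolved. By (F3), at most $C\ell'^{\,\xi}\|f_n\|^2$ cubes of side $\ell'$ are subdivided. Sum over dyadic $\ell'\le\ell$.

(b) We may assume $T\le C$ and, by Markov's inequality, $\|f_n\|\le n^2$. For $\ell\le T$, at most $CT\ell^{-d}$ dyadic cubes of side $\ell$ meet the shell $\{T\le|t|\le2T\}$. Begin the subdivision at side comparable to $n^{-\varepsilon/d}T$, with at most $Cn^\varepsilon T^{-m}$ cubes.

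Split (3.1) as $f_n=f'+f''$, where $f''$ collects the terms with $|t_i|\ge T/2$. The centers occurring in $f'$ are at distance at least $T/4$ from our cubes. By Taylor's theorem and (K2),
$$e(f',Q)\le C\|f_n\|^2n^{-\varepsilon(k+1)/d}\le\tfrac18 .$$
Similarly, for a cube of side $\ell$,
$$e\big(K(\cdot-x_i),Q\big)\le C\ell^\xi\big(1+\operatorname{dist}(x_i,Q)/\ell\big)^{\xi-k-1}.$$
Summing over the grid gives $\sum_Qe(f'',Q)\le C\ell^\xi\hat\alpha(T)$. The total number of subdivided cubes is therefore at most
$$C\sum_{\ell\text{ dyadic}}\min\big(T\ell^{-d},\ \ell^\xi\hat\alpha(T)\big)\le CT^{\xi/(2s)}\hat\alpha(T)^{d/(2s)} .$$

For the last assertion, take the kernel inner product of (3.1) with $\phi$ and with $\phi_T$. All terms in the resulting sums are nonnegative. Now use $y\phi\ge c|t|$ and (6.1). ∎

The logarithm in this lemma is harmless in regions where a power of $n$ is gained. The remaining region is treated directly.

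**Proposition 6.7.** *For $d\ge3$,*
$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \Delta^{-1}\,\mathbb E\,\mu\big(\mathcal E_n\cap\{|t|>B\Delta\}\big)=0 .$$

*Proof.* Recall that $\mathbb E\|f_n\|^2\le C\Delta^{-2}=Cr^{-m-\xi}$ and $1/n=\Delta r^m$. Events of probability $O(n^{-2})$ may be ignored. Fix a small $\varepsilon_1>0$, and then $0<\varepsilon_2<\xi\varepsilon_1/(m+2)$. Choose dyadic scales
$$r_0\asymp r,\qquad r_1\asymp r^{1+\varepsilon_1},\qquad r_2\asymp r^{1+\varepsilon_2},\qquad L\asymp r^{1-\varepsilon_2}.$$

*Step 1: the region $|t|\ge L$.* Sum Lemma 6.6(b) over dyadic $T\ge L$, using $\hat\alpha(T)\le C\|f_n\|/r$. The expected error is at most
$$C\Delta\log^2n\,\Big(n^\varepsilon r^{m\varepsilon_2}+r^m(\Delta r)^{-d/(2s)}\Big).$$
We have $\Delta r=r^{s+1/2}$ and
$$\Big(s+\frac12\Big)\frac d{2s}<\frac{d+1}2\le m .$$
For small $\varepsilon$, the expected error is therefore $o(\Delta)$.

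*Step 2: good columns.* Work in one chart and write $f=f_n$. Let $\bar f$ be the convolution of $f$, at scale $r_1$, with a smooth kernel that is supported in the unit ball and reproduces polynomials of degree $k$.

Call a cube $Q$ of side at least $r_1$ *fine* if $e(f,3Q)\le c_1$. Here $c_1$ is so small that the best polynomial $P$ then satisfies

$$|f-P|\le\tfrac18,\qquad|\bar f-P|\le\tfrac18\qquad\text{on }Q. \tag{6.14}$$

An $m$-cube $D$ is called fine if $\hat D$ is.

A *column* is a set $D_0\times[-L,L]$, with $D_0$ dyadic of side $r_0$. Let $p^+$ and $p^-$ be the supremum and infimum of $\partial_t\bar f$ on it. Consider the grid of side $r_1$ that includes the cubes $\hat D$. Call a column *good* if all cubes of this grid that overlap it are fine, and
$$p^+-p^-\le\frac{nr_1^m}{4\log^2n}.$$

By (F3), the expected number of columns violating the first condition is at most $Cr^{-m+\xi\varepsilon_1}$.

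For the second condition put $s'=\min(s,2)>3/2$. For $j\ge2$ we have $\|D^j\bar f\|_{L^2}\le C_jr_1^{s'-j}\|f\|$. Sobolev's inequality on the cubes of side $r_1$ gives
$$\sum_{\text{columns}}(p^+-p^-)^2\le CL^2r_1^{2s'-4-d}\|f\|^2 .$$
Since $nr_1^m\asymp r^{m\varepsilon_1}/\Delta$, the expected number of violations is at most $Cr^{-m+2s'-3-O(\varepsilon_1)}$. For small $\varepsilon_1$ this is again at most $Cr^{-m+\xi\varepsilon_1}$.

Each column consists of $O(r^{-(m+2)\varepsilon_2})$ cubes of side $r_2$. By Lemma 6.6(a), the expected error in the columns that are not good is at most
$$C\Delta\log n\,\big(r^{\xi\varepsilon_1-(m+2)\varepsilon_2}+r^{\xi\varepsilon_2}\big)=o(\Delta).$$

*Step 3: the height of an error.* For a dyadic $m$-cube $D$ of side $\ell\in[r_1,r_0]$, let $T_D$ be the least $T$ such that above every block there are sample points of both labels with $|t_i|\le T$. Put $X_D=\min(n\ell^mT_D,\log^2n)$. Then
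$$\mathbb P(X_D\ge x)\le Ce^{-cx}.$$
We may therefore assume that $n\ell^mT_D<\log^2n$ for all these cubes. For small $\varepsilon_1$ this implies $T_D\le r_1/2$.

Let $D$ be a fine cube in the base of a good column. Let $P$ be as in (6.14), and put $h=\sup_D|P(\cdot,0)|$. Above the block given by (F5), take a sample point with $|t_i|\le T_D$ and label opposite to the sign of $P(\cdot,0)$. By (6.14),
$$1\le y_if(x_i)\le y_i\bar f(z_i,0)+p^+|t_i|+\tfrac14\le-\tfrac h2+p^+|t_i|+\tfrac38 .$$
Consequently

$$p^+T_D\ge\tfrac58+\tfrac h2. \tag{6.15}$$

Applied to a cube of side $r_1$, this gives $p^+\ge nr_1^m/(2\log^2n)$. Since the column is good, $p^-\ge p^+/2$.

Now let $(z,t)\in\mathcal E_n$ lie in the column, with $z\in D$. Throughout a good column $|f-\bar f|\le\frac14$, so
$$\tfrac14\ge y\bar f(z,t)\ge-h-\tfrac18+p^-|t| .$$
With (6.15), this gives $|t|\le4T_D$.

*Step 4: summation.* Partition the base of each good column into maximal fine dyadic cubes. Let $\mathcal D_j$ be the family of those with side $2^{-j}r_0$. For $j\ge1$ their parents are not fine, so (F3) gives
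$$\mathbb E|\mathcal D_j|\le Cr^{-m}2^{-j\xi}.$$
For $j=0$ this bound is trivial. By Step 3, the error above $\mathcal D_j$ with $|t|>B\Delta$ is at most
$$\frac Cn\sum_{D\in\mathcal D_j}X_D\,\mathbf 1\{X_D>cB2^{-jm}\}.$$

We bound its expectation in two ways. Summing over all cubes of this side gives
$$C\Delta\,2^{jm}\exp(-cB2^{-jm}),$$
which tends to zero after division by $\Delta$, for fixed $j$, as $B\to\infty$. Splitting according to whether $X_D\le2^{j\xi/2}$ gives
$$C\Delta\big(2^{-j\xi/2}+2^{jm}\exp(-c2^{j\xi/2})\big),$$
which is summable in $j$ and independent of $B$. Dominated convergence completes the proof. ∎

### 6.8. The Test Error

*Proof of Theorem 4.3 and of the convergence of $\theta_R$.* Let $\theta$ be any limit point of $(\theta_R)$, and let $g_n$ be as in Proposition 6.4. Put $a=\partial_\nu u_*$. Since $J(u_*)<\infty$ and $q>1$, we have $a>0$ almost everywhere and $0<\int_\Gamma\rho/a<\infty$.

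The sequence $\|u_n\|$ is bounded in probability. Theorem 4.1 and the compactness in (F2) therefore give $\partial_\nu u_n\to a$ in $L^2(\Gamma)$, in probability. By the continuity in (F2), for fixed $B$,
$$f_n(z,\Delta h)=f_n(z,0)+a(z)h+\epsilon_n(z,h),$$
where $\epsilon_n\to0$ in $L^2(\Gamma\times[-B,B])$, in probability.

Without $\epsilon_n$, the misclassified $h\in[-B,B]$ form an interval of length $\min(|f_n(z,0)|/a(z),B)$. For any $\delta>0$, including $\epsilon_n$ changes the measure of the misclassified set by at most
$$\big|\{|\epsilon_n|>\delta\}\big|+\int_\Gamma\min(2B,2\delta/a).$$
By continuity of $\rho$, Lemma 6.5 and bounded convergence,

$$\Delta^{-1}\mu\big(\mathcal E_n\cap\{|t|\le B\Delta\}\big)-Y_n^B\to0\ \text{ in }L^1(\mathbb P),\qquad Y_n^B=\int_\Gamma\rho\min\Big(\frac{|g_n|}a,B\Big). \tag{6.16}$$

Put $a_\delta=\max(a,\delta)$. Since $\min(x,B)\ge x-x^2/B$ for $x\ge0$,
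$$-\frac C{B\delta^2}\int_\Gamma g_n^2\ \le\ Y_n^B-\int_\Gamma\frac{\rho\,|g_n|}{a_\delta}\ \le\ CB\,\big|\{a<\delta\}\big| .$$
Apply (6.9). In the upper bound let $\delta\to0$ with $B$ fixed. In the lower bound let $B\to\infty$ and then $\delta\to0$. This gives
$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big|Y_n^B-\theta\int_\Gamma\frac\rho a\Big|=0 .$$
Together with (6.16) and Proposition 6.7, it proves that $\Delta^{-1}\mu(\mathcal E_n)\to\theta\int_\Gamma\rho/a$ in $L^1(\mathbb P)$.

The left side does not depend on which limit point was chosen. So the bounded sequence $(\theta_R)$ has only one limit point, which also completes the proof of Proposition 3.1. ∎

*Proof of Proposition 4.5.* Let $d=2$ and $h=n^{-1/2}$. Add to $\phi_h$ a spike of height $y_i$ at every sample point with $|t_i|\le h$. Let its radius $\varrho_i$ be half the distance to the nearest other sample point, capped at $h$. The resulting function satisfies all the constraints.

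We have $\mathbb P(\varrho_i\le xh\mid x_i)\le Cx^2$ for $x<1$. Since $\xi<2$, (6.1) and (F4) give
$$\mathbb E\|f_n\|^2\le Ch^{-1-\xi}+Cnh\cdot h^{-\xi}\le Ch^{-1-\xi}.$$

The layer $\{|t|\le h\}$ is covered by $O(1/h)$ dyadic squares of side comparable to $h$. By Lemma 6.6(a), its expected error is at most $Ch\log n$.

For $T\ge h$, use $\hat\alpha(T)\le C\|f_n\|T^{-(1+\xi)/2}$ in Lemma 6.6(b). By Jensen's inequality, the expected error in the shell is at most
$$C\,\frac{\log n}n\Big(\frac{n^\varepsilon}T+\big(T^{-1}h^{-1-\xi}\big)^{1/(2+\xi)}\Big)\le Cn^\varepsilon h\log n .$$
There are $O(\log n)$ dyadic shells, and $\varepsilon$ is arbitrary. ∎
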